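\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Theorem}

\begin{document}

\title{A Max--Min Argument Bounds the Privacy Loss of Projected DP-SGD for Non-Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DP-SGD algorithm trains a model by taking clipped and noisy gradient steps. Asoodeh and Diaz showed that, if the iterates are projected onto a bounded set and only the last one is released, then the privacy loss obeys a bound that converges with the number of iterations, even for non-convex and non-smooth losses. Their proof propagates the divergence between two runs through a coupled non-linear data processing inequality, which in turn rests on a Dobrushin-type formula for contraction coefficients. In this work, we prove the same bound, under the same hypotheses, without either tool. We fix an output event and follow two numbers backward in time: the largest and the smallest probability of reaching it. A one-line inequality controls these numbers, and the bound appears as an average over the last iteration in which the differing record is sampled.
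\end{abstract}

\section{Introduction}

A model trained on personal data can leak information about individual records. The usual protection is to train it with \textsf{DP-SGD} \cite{Abadi}, which clips each gradient and perturbs each update with Gaussian noise. Composition theorems certify the privacy of the entire sequence of iterates, so the guarantee they offer deteriorates as training goes on.

More can be said in the \emph{hidden state} setting of Feldman \textit{et al.} \cite{FMTT}, where the last iterate alone is published. Privacy bounds that stay finite over arbitrarily long runs were found by Chourasia \textit{et al.} \cite{CYS} and Ye and Shokri \cite{YS} for smooth strongly convex losses, and by Altschuler and Talwar \cite{AT} for smooth convex losses on a bounded domain. Asoodeh and Diaz \cite{AD} then obtained a convergent bound for projected \textsf{DP-SGD} that needs neither convexity nor smoothness. This paper gives a short and self-contained proof of their theorem.

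\subsection{Our Contributions and Techniques}

Let $\calW\subset\bbR^d$ be a closed convex set of diameter $D$, and let $\Pi$ be the projection onto it. On a dataset $\calX=\{x_1,\ldots,x_n\}$, projected \textsf{DP-SGD} starts from a random point $W_0\in\calW$ and computes
\begin{equation}
\label{eq:Process}
    W_t=\Pi\big[\psi_{B_t}(W_{t-1})+\sigma Z_t\big],
    \qquad
    \psi_B(w)\coloneqq w-\frac{\eta}{|B|}\sum_{j\in B}\mathrm{Clip}\big(\nabla\ell(w,x_j)\big),
\end{equation}
for $t=1,\ldots,T$. The vectors $Z_t$ are standard Gaussian, the sets $B_t\subseteq\{1,\ldots,n\}$ are the batches, $\ell$ is the loss, $\eta>0$ is the step size, and $\mathrm{Clip}$ is the projection onto the centered ball of radius $C>0$. We set $\psi_\emptyset(w)=w$. The result we prove is the following.

\begin{theorem*}[Asoodeh and Diaz \cite{AD}, informal]
Let the batches be drawn by Poisson sampling with rate $p$, or by sampling without replacement with batch size $b=pn$. For every $\eps\geq0$, the last iterate $W_T$ is $(\eps,\delta)$-differentially private with
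\begin{equation}
\label{eq:IntroBound}
    \delta\leq\frac{1-[(1-p)\theta]^T}{1-(1-p)\theta}\,p\theta,
\end{equation}
where $\theta\in(0,1)$ is an explicit function of $\eps$ and $(D+2\eta C)/\sigma$.
\end{theorem*}

Our proof runs as follows. Fix an event $A$ and the batches, and let $\tau$ be the last iteration that uses the record in which two neighboring datasets differ. After the gradient step of iteration $\tau$, both runs obey the same dynamics. For $t\geq\tau$, let $M_t$ and $m_t$ be the largest and the smallest probability of ending in $A$, over all positions of the process just before the $t$-th noise is added. Whatever happened earlier, both runs end in $A$ with a probability in $[m_\tau,M_\tau]$. Subtracting the constant $m_{t+1}$ and applying the standard bound for the Gaussian mechanism gives
\begin{equation}
\label{eq:IntroKey}
    M_t-e^\eps m_t\leq\theta\,(M_{t+1}-e^\eps m_{t+1}),
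\end{equation}
where $M_{T+1}=1$ and $m_{T+1}=0$. Hence, if $\tau=T-k$, then $\delta\leq\theta^{k+1}$. This case has probability $p(1-p)^k$, and the sum over $k$ is exactly \eqref{eq:IntroBound}.

\subsection{Comparison with Previous Work}

The only earlier proof of the Main Theorem that we know is the one in \cite{AD}. It moves forward in time and follows a pair of distributions. Its core is the inequality
\begin{equation}
\label{eq:Coupled}
    \sE_\eps(\sK\mu\Vert\sK'\nu)\leq(1-p)\theta\,\sE_\eps(\mu\Vert\nu)+p\theta,
\end{equation}
where $\sE_\eps$ is the hockey-stick divergence and $\sK,\sK'$ are the update kernels of the two runs. The derivation of \eqref{eq:Coupled} factors each kernel into three parts, applies joint convexity, applies the data processing inequality twice, and imports the two-point formula for the contraction coefficient of $\sE_\eps$ from Asoodeh \textit{et al.} \cite{ADC}. That formula is still taken as an input in the recent work of Daeijavad and Asoodeh \cite{DA1,DA2} on Langevin algorithms. The shortest earlier route to it that we know is the argument of Balle \textit{et al.} \cite[Theorem~1]{BBGG}; see also \cite[Lemma~1]{NGH}. One splits $\mu-e^\eps\nu$ into its positive and negative parts, normalizes them, compares hockey-stick divergences of two different orders, and reduces to point masses by convexity.

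From the proof in \cite{AD} we keep two elementary facts, namely the diameter bound $D+2\eta C$ and the divergence between two Gaussians, and we prove both. The two-point formula, the coupled inequality \eqref{eq:Coupled}, and the lemma that unrolls it are replaced by \eqref{eq:IntroKey} and one average over $\tau$. In particular, we never compare the distributions of the intermediate iterates.

Both of our steps have antecedents. For $\eps=0$, inequality \eqref{eq:IntroKey} is Markov's classical proof of ergodicity, in which averaging shrinks the difference between the maximum and the minimum of a function; see \cite[Chapter~3]{Seneta}. Our observation is that the argument survives when the minimum is weighted by $e^\eps$, and that it then produces exactly the constant $\theta$. Privacy bounds that depend on when a record is used go back to \cite{FMTT}, and appear for the hockey-stick divergence in \cite{ADC}. Sordello \textit{et al.} \cite{SBD} averaged such bounds over the position of the record in a shuffled pass through the data.

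Finally, Chien and Li \cite{CL} proved convergent R\'enyi bounds for non-convex losses with H\"older continuous gradients. Theirs is a different statement, since \eqref{eq:IntroBound} assumes no continuity.

\subsection{Notation}

All events and functions are Borel measurable. We write $a^+\coloneqq\max\{a,0\}$ and $[n]\coloneqq\{1,\ldots,n\}$, and $\mathrm{dia}(\calS)$ stands for the Euclidean diameter of $\calS\subset\bbR^d$. The letter $Z$ denotes a standard Gaussian vector in $\bbR^d$, and $\phi_y$ is the density of $y+\sigma Z$. The standard Gaussian tail is $Q(c)\coloneqq(2\pi)^{-1/2}\int_c^\infty e^{-u^2/2}\,\mathrm{d}u$. A prime, as in $W'_t$ or $\psi'_B$, refers to the run on a second dataset $\calX'$.

\section{Preliminaries}

\subsection{Differential Privacy}

Two datasets of size $n$ are \emph{neighboring} if they agree outside a single index.

\begin{defn}[\cite{DMNS,DKMMN}]
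An algorithm with output $W$ is $(\eps,\delta)$-differentially private if
\begin{equation*}
    \bbP(W\in A)-e^\eps\,\bbP(W'\in A)\leq\delta
\end{equation*}
for every event $A$ and every pair of neighboring datasets $\calX$ and $\calX'$.
\end{defn}

Equivalently, the two output distributions $\mu$ and $\nu$ have \emph{hockey-stick divergence} $\sE_\eps(\mu\Vert\nu)\coloneqq\sup_A[\mu(A)-e^\eps\nu(A)]$ at most $\delta$. This is the form used in \cite{AD}.

\subsection{Hockey-Stick Divergence between Gaussians}

For $\eps\geq0$ and $r>0$, let
\begin{equation*}
    \theta_\eps(r)\coloneqq Q\Big(\frac{\eps}{r}-\frac r2\Big)-e^\eps Q\Big(\frac{\eps}{r}+\frac r2\Big).
\end{equation*}
The next proposition is the standard privacy guarantee of the Gaussian mechanism. Appendix~\ref{App:Gaussian} recalls the computation, so that none of our proofs depends on a citation.

\begin{proposition}[\cite{BW}]
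\label{Prop:Gaussian}
Let $\eps\geq0$ and $r,\sigma>0$. Then $0<\theta_\eps(r)<1$ and, whenever $\|y-y'\|\leq r\sigma$,
\begin{equation*}
    \int_{\bbR^d}(\phi_y-e^\eps\phi_{y'})^+\leq\theta_\eps(r).
\end{equation*}
\end{proposition}

\section{Main Results}

We first describe how one addition of noise acts on the extreme values of a function.

\begin{lemma}
\label{Lemma:MaxMin}
Let $\calS\subset\bbR^d$ be non-empty with $\mathrm{dia}(\calS)\leq r\sigma$, and let $0\leq m\leq M$. If $g:\bbR^d\to[m,M]$ and $f(y)\coloneqq\bbE[g(y+\sigma Z)]$, then
\begin{equation*}
    \sup_{\calS}f-e^\eps\inf_{\calS}f\leq\theta_\eps(r)\,(M-e^\eps m).
\end{equation*}
\end{lemma}

The proof consists in applying Proposition~\ref{Prop:Gaussian} after subtracting $m$ from $g$. It is given in Appendix~\ref{App:Proofs}, together with the other proofs for this section. The lemma holds whatever the sign of $M-e^\eps m$.

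\subsection{Projected DP-SGD}

We now turn to the process \eqref{eq:Process}. As in \cite{AD}, the initial point $W_0$, the sequence of batches, and the vectors $Z_1,\ldots,Z_T$ are mutually independent, and their distributions do not depend on the dataset. An average of clipped vectors has norm at most $C$. Thus, for every dataset and every batch, $\psi_B$ maps $\calW$ into
\begin{equation*}
    \calS\coloneqq\{w+v:\ w\in\calW,\ \|v\|\leq\eta C\},
\end{equation*}
and $\mathrm{dia}(\calS)\leq D+2\eta C$ by the triangle inequality. Lemma~\ref{Lemma:MaxMin} therefore applies to $\calS$ with the constant\footnote{We take $\sigma>0$ and $D<\infty$. In the degenerate cases the constant is $\theta=1$. The conclusion of Lemma~\ref{Lemma:MaxMin} then follows from $m\leq f\leq M$, and the remaining proofs are unchanged.}
\begin{equation*}
    \theta\coloneqq\theta_\eps\Big(\frac{D+2\eta C}{\sigma}\Big).
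\end{equation*}

\subsubsection{Fixed Batches}

Using the lemma once per iteration, from the output back to the last use of the differing record, leads to the following bound.

\begin{proposition}
\label{Prop:Fixed}
Let $\calX$ and $\calX'$ agree outside the index $i$, and let $B_1,\ldots,B_T\subseteq[n]$ be deterministic. If no batch contains $i$, then $W_T$ and $W'_T$ have the same distribution. Otherwise, with $\tau\coloneqq\max\{t:i\in B_t\}$, every event $A$ satisfies
\begin{equation*}
    \bbP(W_T\in A)-e^\eps\,\bbP(W'_T\in A)\leq\theta^{T-\tau+1}.
\end{equation*}
\end{proposition}

\subsubsection{Poisson Sampling and Sampling without Replacement}

Both schemes draw an independent batch at each iteration. Poisson sampling includes each index independently with probability $p$. Sampling without replacement picks a uniformly random subset of size $b$, which contains a given index with probability $p=b/n$. The distribution of $\tau$ is the same in the two cases, so a single average gives both \cite[Theorem~1]{AD} and \cite[Theorem~2]{AD}. The latter is the formal version of the Main Theorem.

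\begin{theorem}
\label{Thm:Main}
Suppose that the batches are independent and that each one contains any given index with probability $p$. Then, for all $\eps\geq0$ and $T\in\mathbb{N}$, the output $W_T$ of projected \textsf{DP-SGD} is $(\eps,\delta)$-differentially private with
\begin{equation*}
    \delta=\frac{1-[(1-p)\theta]^T}{1-(1-p)\theta}\,p\theta,
    \qquad\text{where}\quad
    \theta=\theta_\eps\Big(\frac{D+2\eta C}{\sigma}\Big).
\end{equation*}
\end{theorem}

As $T$ grows, this value increases at a geometric rate to the limit $p\theta/(1-(1-p)\theta)\leq\theta<1$.

\section{Discussion}

The one line that proves Lemma~\ref{Lemma:MaxMin} also accounts for the contraction theorem imported in \cite{AD}. With arbitrary probability measures $\mu$ and $\nu$ in place of the two Gaussians, and $\sE_\eps(\mu\Vert\nu)\in[0,1]$ in place of $\theta$, it shows that every bounded $g\geq0$ satisfies
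\begin{equation*}
    \int g\,\mathrm{d}\mu-e^\eps\int g\,\mathrm{d}\nu\leq\sE_\eps(\mu\Vert\nu)\,\big(\sup g-e^\eps\inf g\big).
\end{equation*}
For a Markov kernel $\sK$, taking $g(x)=\sK(x)(A)$ and then the supremum over $A$ gives
\begin{equation*}
    \sE_\eps(\sK\mu\Vert\sK\nu)\leq\sE_\eps(\mu\Vert\nu)\sup_{x,x'}\sE_\eps\big(\sK(x)\Vert\sK(x')\big).
\end{equation*}
This is the non-trivial half of the two-point formula of \cite{ADC}.

Independence across batches serves only to compute the distribution of $\tau$. For example, let $n=bK$, let $T$ be a multiple of $K$, and suppose that each epoch of $K$ iterations runs through a uniformly shuffled dataset in batches of size $b$. Then $T-\tau$ is uniform on $\{0,\ldots,K-1\}$, and averaging Proposition~\ref{Prop:Fixed} gives $\delta=(\theta+\cdots+\theta^K)/K$ for any number of epochs. A geometric sum of this kind appears for one epoch in \cite{SBD}.

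Our aim has been to simplify the proof of \eqref{eq:IntroBound}, and we have not tried to improve the bound. The separate estimate in \cite{AD} for regularized, unprojected \textsf{DP-SGD} is not part of the Main Theorem and is not treated here.

\appendices

\section{The Gaussian Computation}
\label{App:Gaussian}

\begin{proof}[\textbf{Proof of Proposition~\ref{Prop:Gaussian}}]
Let $F(c)\coloneqq Q(c-r)-e^\eps Q(c)$. Its derivative has the sign of $e^\eps-e^{rc-r^2/2}$, so $F$ is largest at $c=\eps/r+r/2$, where it equals $\theta_\eps(r)$. Beyond that point $F$ decreases strictly to $0$, and $F<1$ everywhere. Hence $0<\theta_\eps(r)<1$.

If $y=y'$, the integral vanishes. Otherwise, let $s\coloneqq\|y-y'\|/\sigma\in(0,r]$ and $\xi(z)\coloneqq\langle z-y',y-y'\rangle/(s\sigma^2)$. Then $\phi_y/\phi_{y'}=e^{s\xi-s^2/2}$, so the integrand is positive exactly on the half-space $\{\xi>c\}$ with $c=\eps/s+s/2$. The distribution of $\xi$ is $\mathcal{N}(s,1)$ under $\phi_y$ and $\mathcal{N}(0,1)$ under $\phi_{y'}$. The integral therefore equals $Q(c-s)-e^\eps Q(c)\leq F(c)\leq\theta_\eps(r)$.
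\end{proof}

\section{Proofs of the Main Results}
\label{App:Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lemma:MaxMin}}]
Write $\theta=\theta_\eps(r)$. For $y,y'\in\calS$,
\begin{equation*}
    f(y)-e^\eps f(y')
    =\int(g-m)(\phi_y-e^\eps\phi_{y'})-(e^\eps-1)m
    \leq\theta(M-m)-\theta(e^\eps-1)m.
\end{equation*}
For the first term we used $0\leq g-m\leq M-m$ and Proposition~\ref{Prop:Gaussian}. For the second we used $(e^\eps-1)m\geq0$ and $\theta\leq1$. The right-hand side equals $\theta(M-e^\eps m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{Prop:Fixed}}]
We have $\psi_B=\psi'_B$ when $i\notin B$, which gives the first claim. For the second, let $f_t(y)$ be the probability of ending in $A$ when the gradient step of iteration $t$ returns $y$. That is,
\begin{equation*}
    f_T(y)\coloneqq\bbE\big[\mathbf{1}_A\big(\Pi[y+\sigma Z]\big)\big],
    \qquad
    f_t(y)\coloneqq\bbE\big[f_{t+1}\big(\psi_{B_{t+1}}(\Pi[y+\sigma Z])\big)\big]
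    \quad(\tau\leq t<T).
\end{equation*}
No batch after $B_\tau$ contains $i$, so these functions are the same for both datasets. Let $M_t\coloneqq\sup_\calS f_t$ and $m_t\coloneqq\inf_\calS f_t\geq0$. The integrand defining $f_T$ takes values in $[0,1]$. The one defining $f_t$ takes values in $[m_{t+1},M_{t+1}]$, because $\psi_{B_{t+1}}\circ\Pi$ maps into $\calS$. By Lemma~\ref{Lemma:MaxMin},
\begin{equation*}
    M_T-e^\eps m_T\leq\theta
    \qquad\text{and}\qquad
    M_t-e^\eps m_t\leq\theta\,(M_{t+1}-e^\eps m_{t+1}).
\end{equation*}
The points $Y\coloneqq\psi_{B_\tau}(W_{\tau-1})$ and $Y'\coloneqq\psi'_{B_\tau}(W'_{\tau-1})$ lie in $\calS$ and are independent of the noise of iterations $\tau,\ldots,T$. Therefore,
\begin{equation*}
    \bbP(W_T\in A)-e^\eps\,\bbP(W'_T\in A)
    =\bbE[f_\tau(Y)]-e^\eps\,\bbE[f_\tau(Y')]
    \leq M_\tau-e^\eps m_\tau
    \leq\theta^{T-\tau+1}.\qedhere
\end{equation*}
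\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Main}}]
Let $\calX$ and $\calX'$ agree outside the index $i$, and use the same random batches in both runs. For $0\leq k<T$, the last batch containing $i$ is $B_{T-k}$ with probability $p(1-p)^k$. With the remaining probability, no batch contains $i$. The batches are independent of $W_0$ and of the noise, so we may apply Proposition~\ref{Prop:Fixed} conditionally on them. Averaging, we obtain for every event $A$ that
\begin{equation*}
    \bbP(W_T\in A)-e^\eps\,\bbP(W'_T\in A)
    \leq\sum_{k=0}^{T-1}p(1-p)^k\,\theta^{k+1}
    =\frac{1-[(1-p)\theta]^T}{1-(1-p)\theta}\,p\theta.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{DKM+06}

\bibitem[ACG+16]{Abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{ACM CCS}, 2016.

\bibitem[AD23]{AD}
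S.~Asoodeh and M.~Diaz.
Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

\bibitem[ADC20]{ADC}
S.~Asoodeh, M.~Diaz, and F.~P. Calmon.
Contraction of $E_\gamma$-divergence and its applications to privacy. arXiv:2012.11035, 2020.

\bibitem[AT22]{AT}
J.~M. Altschuler and K.~Talwar.
Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022.

\bibitem[BBGG19]{BBGG}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek.
Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019.

\bibitem[BW18]{BW}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{ICML}, 2018.

\bibitem[CL25]{CL}
E.~Chien and P.~Li.
Convergent privacy loss of Noisy-SGD without convexity and smoothness. In \emph{ICLR}, 2025.

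\bibitem[CYS21]{CYS}
R.~Chourasia, J.~Ye, and R.~Shokri.
Differential privacy dynamics of Langevin diffusion and noisy gradient descent. In \emph{NeurIPS}, 2021.

\bibitem[DA26a]{DA1}
A.~Daeijavad and S.~Asoodeh.
Local and global contraction principles for MCMC mixing. arXiv:2606.03033, 2026.

\bibitem[DA26b]{DA2}
A.~Daeijavad and S.~Asoodeh.
Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.

\bibitem[DKM+06]{DKMMN}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[DMNS06]{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[FMTT18]{FMTT}
V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta.
Privacy amplification by iteration. In \emph{FOCS}, 2018.

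\bibitem[NGH25]{NGH}
T.~Nuradha, I.~George, and C.~Hirche.
Non-linear strong data-processing for quantum hockey-stick divergences. arXiv:2512.16778, 2025.

\bibitem[SBD21]{SBD}
M.~Sordello, Z.~Bu, and J.~Dong.
Privacy amplification via iteration for shuffled and online PNSGD. arXiv:2106.11767, 2021.

\bibitem[Sen81]{Seneta}
E.~Seneta.
\emph{Non-negative Matrices and Markov Chains}. Springer, second edition, 1981.

\bibitem[YS22]{YS}
J.~Ye and R.~Shokri.
Differentially private learning needs hidden state (or much faster convergence). In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
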